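# Decentralized optimization with shared affine inequalities: the cost of dependent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under shared affine equalities, the number of matrix multiplications needed to minimize a smooth strongly convex function is governed by the condition numbers $\kappa$ of the objective and $\chi_A$ of the constraints. We show that shared inequalities bring in another parameter, the number $r$ of linear dependencies among the constraints. For deterministic first-order algorithms with dimension-free guarantees, $\chi_A\ge100$ and sufficiently small $\varepsilon$, the optimal number of multiplications is $\Theta\big((\sqrt\kappa+r)\sqrt{\chi_A}\log\frac1\varepsilon\big)$. On time-varying networks with condition number $\chi_W\ge9$, the lower bound for communications is $\chi_W$ times larger. Our algorithm, which uses long messages, attains it up to a logarithm of the number of agents. If $r$ is unrestricted, no such algorithm converges linearly, even when all three condition numbers and the Hoffman constant are bounded.

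## 1 Introduction

In resource allocation and power systems control, agents with private objectives compete for common capacities. This leads to shared constraints $\sum_i(A_ix_i-b_i)\le0$, where only agent $i$ has access to $A_i$ and $b_i$. Yarmoshik, Rogozin and Gasnikov [1] studied local affine equalities over time-varying networks and asked for optimal algorithms for shared inequalities. They pointed out an obstacle: the dual iterates can leave the subspace on which the dual objective is strongly convex.

Equalities are by now well understood. Optimal methods are known for consensus constraints on static [2] and time-varying [3] networks, and for centralized affine constraints [4]. Shared equalities on a static network take $\Theta(\sqrt{\kappa\chi_A}\log\frac1\varepsilon)$ multiplications and $\sqrt{\chi_W}$ times as many communications [5]. Mixed systems of constraints are treated in [6, 7]. The number $\chi_A$ involves only nonzero singular values, so dependent equalities cost nothing.

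For inequalities, accelerated linear rates are known when the constraint matrix has full row rank [8]. Without this assumption, error bounds give linear rates with instance-dependent constants [9]. Sublinear lower bounds are known for equalities with unbounded $\chi_A$ [10] and for agents with different nonsmooth terms [11]. To our knowledge, the complexity of well-conditioned but dependent inequalities has not been determined.

We show that the obstacle noticed in [1] is a real one, and we compute its price for deterministic dimension-free algorithms. At high accuracy, each dependency costs about $\sqrt{\chi_A}\log\frac1\varepsilon$ further multiplications and, on a time-varying network, $\chi_W$ times as many communications (Theorem 1). The lower bound needs no linear span assumption and allows arbitrary messages. We give a primal algorithm with the matching linear rate (Theorem 2). We also show that a randomized algorithm can process the dependencies in parallel (Theorem 3).

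The closest analogue of the extra term is the cost of isolated small eigenvalues in the conjugate gradient method [12]. In our instances the constraint matrix has no small nonzero singular values. They appear only in the submatrix of active rows.

### 1.1 Basic definitions and assumptions

- A differentiable function $f$ is *$\mu$-strongly convex and $L$-smooth* if $\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2$ for all $x,y$. We write $\kappa=L/\mu$.
- The *Hoffman constant* of a linear map $A$ is the least $H$ such that $\operatorname{dist}(x,\{y:Ay\le c\})\le H\|(Ax-c)_+\|$ for all $x$ and all $c$ for which the set is nonempty.

**Notation.** The vector $\mathbf 1_{\mathcal I}$ is the indicator of an index set $\mathcal I$, and $e_j$ is a coordinate vector. The orthogonal projector onto a subspace $Z$ is $\Pi_Z$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

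## 2 Problem formulation

### 2.1 Objective and constraints

There are $n$ agents. Agent $i$ holds $f_i$, $A_i\in\mathbb R^{m\times d_i}$ and $b_i\in\mathbb R^m$. The problem is

$$
\min_{\mathbf x}\ F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^n(A_ix_i-b_i)\le0.\tag{1}
$$

For $\mathbf x=(x_1,\dots,x_n)$ we use the norm $\|\mathbf x\|^2=\frac1n\sum_i\|x_i\|^2$ and the corresponding inner product. Put $\mathbf A\mathbf x=\frac1n\sum_iA_ix_i$ and $b=\frac1n\sum_ib_i$. Then

$$
\nabla F(\mathbf x)=(\nabla f_i(x_i))_i,\qquad \mathbf A^*\lambda=(A_i^\top\lambda)_i,\qquad S:=\mathbf A\mathbf A^*=\frac1n\sum_iA_iA_i^\top .
$$

We make four assumptions.

1. Every $f_i$ is $\mu$-strongly convex and $L$-smooth.
2. $\|A_i\|\le1$ for all $i$, and the nonzero eigenvalues of $S$ are at least $1/\chi_A$.
3. $\dim\ker S\le r$.
4. The problem is feasible, its solution satisfies $\|\mathbf x^*\|\le R$, and some Lagrange multiplier satisfies $\|\lambda^*\|\le\mu R$.

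Up to scaling, Assumptions 1 and 2 are those of [5]. Assumption 4 fixes the unit of accuracy: an *$\varepsilon$-solution* is a point with $\|\mathbf x-\mathbf x^*\|\le\varepsilon R$, where $0<\varepsilon\le1$.

### 2.2 Decentralized communication

Round $t$ uses an undirected graph with a gossip matrix $W(t)$. This matrix is symmetric and positive semidefinite, its off-diagonal entries vanish outside the edges, and its kernel consists of the constant vectors. The nonzero eigenvalues of all $W(t)$ lie in a common interval whose endpoints have ratio $\chi_W$. We put

$$
\tau_W=\chi_W\ \text{ for time-varying networks},\qquad \tau_W=\sqrt{\chi_W}\ \text{ for static networks}.
$$

## 3 Lower bounds

Methods for inequalities use nonlinear operations such as $\lambda\mapsto\lambda_+$. We therefore replace the span model of [1] with a black-box model.

**Definition 1.** In a *deterministic first-order decentralized algorithm*, agent $i$ initially knows its index, $b_i$, the dimensions and all parameters above. The algorithm proceeds in synchronous steps of three types.

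1. *Local computation:* agent $i$ evaluates $\nabla f_i$ or $\nabla f_i^*$ at a point.
2. *Multiplication:* agent $i$ multiplies at most $\omega$ vectors by $A_i$ or $A_i^\top$.
3. *Communication:* agents send arbitrary messages to their current neighbors.

The actions and the output $x_i$ of an agent are arbitrary functions of its own history. The agents must agree on the type of each step.

The algorithm is *dimension-free* with budgets $N_f,N_A,N_W$ if it finds an $\varepsilon$-solution of every problem of Section 2 within these numbers of steps of the three types. The budgets and the width $\omega$ may depend on all parameters except $m$ and the $d_i$.

Some restriction of this kind is necessary, since with $m$ products an agent could read $A_i$ and send it to the others. Define

$$
K=(\sqrt\kappa+r)\sqrt{\chi_A}.
$$

**Theorem 1.** *Let $\kappa\ge1$, $r\ge0$, $\chi_A\ge100$, $\chi_W\ge9$ and $n=3\lfloor\tau_W/3\rfloor$. The budgets of every deterministic dimension-free algorithm satisfy*

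$$
\varepsilon\ \ge\ \frac1{70k}\exp\Big(-\frac{80k}{K}\Big),\qquad k=\min\Big\{N_A+1,\ \Big\lfloor\frac{3N_W}{\tau_W}\Big\rfloor+2\Big\}.\tag{2}
$$

*This remains true if the algorithm only has to solve problems in which each $f_i$ is a known multiple of $\|x_i\|^2$ and $\mathbf A$ has Hoffman constant at most $\sqrt2$.*

Since $k\le Ke^{k/K}$, inequality (2) gives $k\ge\frac K{81}\ln\frac1{70K\varepsilon}$. Hence, for $\varepsilon\le cK^{-2}$ with a small absolute constant $c$,

$$
N_A=\Omega\Big((\sqrt\kappa+r)\sqrt{\chi_A}\log\frac1\varepsilon\Big),\qquad
N_W=\Omega\Big(\tau_W(\sqrt\kappa+r)\sqrt{\chi_A}\log\frac1\varepsilon\Big).\tag{3}
$$

If instead $r\ge1/\varepsilon$, then (2) gives $k\ge1/(80\varepsilon)$. So without Assumption 3 the budgets are

$$
N_A=\Omega(1/\varepsilon),\qquad N_W=\Omega(\tau_W/\varepsilon)
$$

for small $\varepsilon$, already with $\kappa=1$, $\chi_A=100$ and Hoffman constant at most $\sqrt2$. The accelerated dual gradient method needs $O(1/\varepsilon)$ multiplications with no lower bound on the spectrum of $S$ at all [13]. Thus, when $r$ is unrestricted, bounding $\chi_A$ and the Hoffman constant by these values does not improve the worst case.

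The hard instance contains a bidiagonal system of active constraints. Its solution decays along the chain, but $r$ tiny pivots restore it to its initial size. We mask each tiny pivot with one inactive inequality. These extra rows make the whole matrix well conditioned and leave the solution unchanged. The proof is in Section 7.1.

## 4 Application of primal-dual sliding

For the upper bounds, rescale so that $L=R=1$ and $\mu=1/\kappa$. Set

$$
\sigma=\chi_A^{-1/2},\qquad\eta=\frac{\varepsilon}{20(r+1)},\qquad\zeta=\frac{\varepsilon}{10\kappa}.
$$

We add a variable $w\in\mathbb R^m$, write $y=(\mathbf x,w)$, and solve

$$
\min_y\ G(y)=F(\mathbf x)+\tfrac12\|w\|^2\qquad\text{s.t.}\qquad\mathbf By:=\mathbf A\mathbf x+\eta w\le b.\tag{4}
$$

Note that $\|\mathbf B^*v\|^2=\|\mathbf A^*v\|^2+\eta^2\|v\|^2$.

As in deflated conjugate gradients [14], we maintain a subspace $Z\subset\mathbb R^m$ of nearly singular directions. It always satisfies

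$$
\delta(Z):=\|(I-\Pi_{\ker S})\Pi_Z\|\le\eta .
$$

Then $\|\mathbf A^*\Pi_Z\|\le\eta$, so the norm

$$
\|v\|_Z^2=2\|(I-\Pi_Z)v\|^2+3\eta^2\|v\|^2
$$

obeys

$$
\|\mathbf B^*v\|\le\|v\|_Z\le\tfrac2\eta\|\mathbf B^*v\|.\tag{5}
$$

We call $v$ *flat* if $\|\mathbf B^*v\|<\frac\sigma5\|v\|_Z$.

The basic procedure places Chambolle–Pock steps [15] inside an accelerated gradient method. It is a variant of primal-dual sliding [16].

**Algorithm 1 (one epoch).** The input is a $1$-smooth, $\kappa^{-1}$-strongly convex function $G$ and a pair $(y,\lambda)$. Set $\theta=\kappa^{-1/2}$, $J=\lceil5/\sigma\rceil$, $\alpha=\sqrt\kappa/J$, $M=\lceil130\sqrt\kappa\rceil$ and $u=v=y$. Repeat the following $M$ times.

1. Compute $g=\nabla G((1-\theta)u+\theta v)$.
2. Replace $(y,\lambda)$ by $(y^+,\lambda^+)$, $J$ times in a row, where
$$
\begin{aligned}
y^+&=y-\alpha(g+\mathbf B^*\lambda)-(y^+-v)/J,\\
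\lambda^+&=\arg\min_{\lambda'\ge0}\ \langle\lambda',b-\mathbf B(2y^+-y)\rangle+2\alpha\|\lambda'-\lambda\|_Z^2 .
\end{aligned}
$$
3. Replace $v$ by the mean of these $J$ points $y^+$. Then replace $u$ by $(1-\theta)u+\theta v$.

Return the mean $\bar u$ of the $M$ values of $u$ used in line 1, and the mean $\bar\lambda$ of the $MJ$ values of $\lambda$ used in the updates of $y$.

An epoch reduces the error by a constant factor when there are no flat vectors. Flat vectors can make the method stall unnoticed, so we also need a check. For a point $y$ put

$$
a_y=y-\nabla G(y),\qquad\phi_y(\lambda)=\tfrac12\|a_y-\mathbf B^*\lambda\|^2+\langle b,\lambda\rangle .
$$

Minimizing $\phi_y$ over $\lambda\ge0$ is the dual of projecting $a_y$ onto the feasible set of (4).

**Check$(y)$.** Run $t=\lceil\log_2\frac{160}{\sigma\eta\zeta}\rceil$ epochs on the function $\frac12\|\cdot-a_y\|^2$, with $\kappa$ replaced by $1$, starting from $(a_y,0)$. From the resulting multiplier $\lambda$, return

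$$
\lambda^+=\arg\min_{\lambda'\ge0}\ \langle\nabla\phi_y(\lambda),\lambda'\rangle+\tfrac12\|\lambda'-\lambda\|_Z^2.\tag{6}
$$

**Algorithm 2.** Start with $Z=\{0\}$. Let $s$ be the least integer such that

$$
\vartheta:=6\kappa^{3/2}2^{-s}\le\min\big\{\tfrac12,(\zeta/7)^{1/(r+1)}\big\}.
$$

Make attempts as follows until $r+2$ of them have been accepted.

1. If no pair has been accepted yet, put $y'=0$. Otherwise, obtain $y'$ by running $s$ epochs on $G$ from the last accepted pair.
2. Put $\lambda'=\mathrm{Check}(y')$.
3. Let $\mathcal H$ be the span of all multipliers that occurred in this attempt, including the starting one.
4. If $\mathcal H$ contains a flat vector, enlarge $Z$ as in Lemma 2 and discard the attempt. Otherwise, accept $(y',\lambda')$.

Return the $\mathbf x$-part of the last accepted point.

**Theorem 2.** *For every $n$, Algorithm 2 finds an $\varepsilon$-solution of every problem of Section 2. It is deterministic, has width $1$ and does not use $\nabla f_i^*$. With $\mathcal L=\ln(2K/\varepsilon)$, its budgets are*

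$$
\begin{aligned}
N_f&=O\big(\sqrt\kappa\,(\mathcal L+r\ln2\kappa)\big),\\
N_A&=O\big(K\mathcal L+r\sqrt{\kappa\chi_A}\,\ln2\kappa\big),\\
N_W&=O\big(N_A\min\{n,\ \tau_W\ln2n\}\big).
\end{aligned}
$$

Under the assumptions of Theorem 1 and for $\varepsilon\le cK^{-2}(2\kappa)^{-r}$, the budgets $N_A$ and $N_W$ match (3) up to absolute constants. On larger networks the communication bound grows by at most a factor $\ln2n$.

The algorithm computes averages exactly by forwarding the contributions of all agents. It also solves explicit quadratic programs in $\mathbb R^m$ locally. Definition 1 charges for neither message length nor this local work.

## 5 Separating randomized and deterministic complexities

In the hard instance, a deterministic algorithm meets the dependencies one after another. Random starting vectors reach all of them at once, as in randomized range finding [17].

**Theorem 3.** *Suppose that $\dim\ker S=r\ge1$ is known exactly. There is a randomized algorithm of width $r$ that finds an $\varepsilon$-solution with probability at least $0.9$, using*

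$$
N_A=O\Big(\sqrt{\kappa\chi_A}\,\ln\frac{2\kappa}\varepsilon+\sqrt{\chi_A}\,\ln\frac{2m}\varepsilon\Big),\qquad N_W=O\big(N_A\min\{n,\ \tau_W\ln2n\}\big).
$$

The instance in Theorem 1 has $m\le16kn(\omega N_A+1)$, so the term $\ln m$ is small there. Thus Theorem 1 does not extend to randomized algorithms of width $r$ on problems of this size. The saving is in the number of steps only: the total number of products is still proportional to $r$.

## 6 Conclusion

The bounds known for shared equalities do not carry over to shared inequalities. For deterministic dimension-free algorithms at high accuracy, $\sqrt\kappa$ must be replaced by $\sqrt\kappa+r$ in both the multiplication and the communication complexity. A bounded Hoffman constant does not prevent this.

Several questions remain. We do not know whether randomization reduces the total number of products. We also do not know whether (3) can be attained on large networks by gossip with short messages, or whether the additive term $r\sqrt{\kappa\chi_A}\ln2\kappa$ in Theorem 2 can be removed.

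## 7 Appendix

### 7.1 Proof of Theorem 1

The proof uses the odd–even splitting of [18, 2], the networks of [2, 3] and a resisting oracle in the style of [19, 10]. The oracle needs extra care because rotations do not preserve the nonnegative orthant. Rescale so that $\mu=1$, and put $N=2k$.

**The network.** Split the agents into groups $V_1,V_2,V_3$ of size $n/3$. In the static case take a path with $V_3$ in the middle. In the time-varying case take stars whose center runs cyclically through $V_3$. The Laplacians have condition numbers at most $n^2$ and $n$ respectively, hence at most $\chi_W$.

A message needs at least $n/3+1>\tau_W/3$ rounds to travel between $V_1$ and $V_2$. This is clear for the path. For the stars, consider the first move of the message from a center to a leaf. The message entered that node in an earlier round in which the node was the center, so at least $n/3$ rounds before.

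**Two chains.** We define a lower bidiagonal matrix $T\in\mathbb R^{N\times N}$ with entries in $[-1,1]$, a set $P\subset\{1,\dots,N\}$, a number $\beta\in[0,1]$ and a vector $\psi\in\mathbb R^N$. Let $\xi=T^\top\psi$, and let $\hat T$ be $T$ with the rows $e_j^\top$, $j\in P$, appended. We need three properties.

(a) The matrix $\hat S=\frac1{12}\hat T\hat T^\top+\frac{\beta^2}3I$ has a kernel of dimension at most $r$, and its nonzero eigenvalues are at least $1/\chi_A$.

(b) The vector $\big(\frac1{12}TT^\top+\frac{\beta^2}{3\kappa}I\big)\psi$ is a multiple of $e_1$.

(c) $\min_j\xi_j\ge\frac1{4N}e^{-80k/K}\|\psi\|_\infty$.

*Case $r\ge\sqrt\kappa$.* Put $\beta=0$, $q=1-5/\sqrt{\chi_A}\ge\frac12$, $\ell=\lceil N/r\rceil$ and $P=\{j:\ell\text{ divides }j-1\}$. Then $|P|\le r$. Set

$$
T_{j+1,j}=-q,\qquad T_{jj}=q^\ell\ \ (j\in P),\qquad T_{jj}=1\ \ (j\notin P).
$$

Let $T_0$ be $T$ with all diagonal entries replaced by $1$. For every $z$,

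$$
(1-q)\|z\|\le\|T_0z\|\le\|Tz\|+\Big(\sum_{j\in P}z_j^2\Big)^{1/2}\le\sqrt2\,\|\hat Tz\|.
$$

So $\hat S$ has a kernel of dimension $|P|$, and its other eigenvalues are at least $(1-q)^2/24\ge1/\chi_A$. This proves (a).

Put $\xi_j=q^{(j-1)\bmod\ell}$ and $\psi=(T^\top)^{-1}\xi$. Then $T\xi=q^\ell e_1$, which proves (b).

With $\psi_{N+1}=0$ we have $T_{jj}\psi_j-q\psi_{j+1}=\xi_j$. Multiply this by $\xi_j$ and use $q\xi_j=T_{j+1,j+1}\xi_{j+1}$ for $j<N$. Summation gives

$$
T_{jj}\xi_j\psi_j=\sum_{i\ge j}\xi_i^2\le N .
$$

Since $\xi_j\ge T_{jj}\xi_j\ge q^\ell$, it follows that $\min_j\xi_j\ge q^{2\ell}\|\psi\|_\infty/N$. Finally, $q\ge e^{-10/\sqrt{\chi_A}}$ and $K\le2r\sqrt{\chi_A}$, so $q^{2\ell}\ge\frac14q^{2N/r}\ge\frac14e^{-80k/K}$. This proves (c).

*Case $r<\sqrt\kappa$.* We use a chain of the kind used for equalities in [5]. Put $P=\emptyset$, $\beta^2=3/\chi_A$, $T_{jj}=1$ and $T_{j+1,j}=-1$. Property (a) is immediate.

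Define $h>0$ by $2\cosh h-2=12/(\kappa\chi_A)$, and put $\psi_j=\sinh(h(N+1-j))/\sinh h$. For $j\ge2$,

$$
(TT^\top\psi)_j=2\psi_j-\psi_{j-1}-\psi_{j+1}=(2-2\cosh h)\psi_j,
$$

which proves (b). Also $\xi_j=\psi_j-\psi_{j+1}\ge1$ and $\|\psi\|_\infty\le Ne^{hN}$. Since $h^2\le12/(\kappa\chi_A)$, we have $hN\le14k/K$. This proves (c).

In both cases, rescale $\psi$ and $\xi$ so that $\sqrt{3N}\,\|\psi\|_\infty=R$.

**The instance.** We define square matrices of order $N+|P|$. The matrix $\hat A_1$ has the odd columns of $\hat T/2$ in their original positions and zeros elsewhere. The matrix $\hat A_2$ is formed likewise from the even columns, and $\hat A_3=\beta I$. Columns of equal parity have disjoint supports, so all three matrices have norm at most $1$.

Put $Q=n(\omega N_A+1)$ and $p=2Q$. Split $m=2p(N+|P|)$ coordinates into $N+|P|$ blocks of size $2p$. Each block will carry one *hidden vector*. This is a unit vector supported on the block, of the form $(z,-z)$ with $z\in\mathbb R^p$, whose entries have absolute value at most $p^{-1/2}$.

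Denote the hidden vectors by $u_1,\dots,u_N$ and $u_j'$, $j\in P$, and let $U$ have them as columns. Let $\mathcal I$ be the union of the first $N$ blocks and $\mathcal I'$ the union of the others. For $i\in V_g$ set

$$
A_i=I-UU^\top+U\hat A_gU^\top,\qquad f_i(x)=\tfrac{L_i}2\|x\|^2,
$$

where $L_i=1$ on $V_1\cup V_2$ and $L_i=\kappa$ on $V_3$. Then $S=I-UU^\top+U\hat SU^\top$. Assumptions 1–3 hold by (a).

Put $a=\|\psi\|_\infty/\sqrt p$ and

$$
\lambda^*=a\mathbf 1_{\mathcal I}+\sum_{j=1}^N\psi_ju_j,\qquad x_i^*=-A_i^\top\lambda^*/L_i .
$$

The bound on the entries of the hidden vectors gives $\lambda^*\ge0$. Since $U^\top\mathbf 1_{\mathcal I}=0$,

$$
\|\mathbf x^*\|^2\le\|\lambda^*\|^2=2pNa^2+\|\psi\|^2\le R^2 .
$$

By (b), with $\gamma=(2+1/\kappa)/3$,

$$
\mathbf A\mathbf x^*=-\gamma a\mathbf 1_{\mathcal I}-c_0u_1-\sum_{j\in P}c_j'u_j'
$$

for some numbers $c_0,c_j'$ that do not depend on $U$. For all $i$ take

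$$
b_i=-\gamma a\mathbf 1_{\mathcal I}-c_0u_1+\Big(1+\sum_{j\in P}|c_j'|\Big)\mathbf 1_{\mathcal I'} .
$$

At $\mathbf x^*$ the constraints in $\mathcal I$ are tight. Those in $\mathcal I'$ are strict, and $\lambda^*$ vanishes on them. So $(\mathbf x^*,\lambda^*)$ satisfies the optimality conditions, and Assumption 4 holds.

**The Hoffman constant.** Let $v\ge0$, and let $(v',v'')$ be its restriction to a block with hidden vector $u$. Then

$$
\langle u,v\rangle^2\le\tfrac12\|v'-v''\|^2\le\tfrac12\big(\|v'\|^2+\|v''\|^2\big).
$$

Hence $\|\mathbf A^*v\|^2\ge\|v\|^2-\|U^\top v\|^2\ge\frac12\|v\|^2$. The projection of a point $\mathbf x$ onto $\{\mathbf y:\mathbf A\mathbf y\le c\}$ has the form $\mathbf x-\mathbf A^*v$ with $v\ge0$. Complementary slackness gives

$$
\|\mathbf A^*v\|^2=\langle v,\mathbf A\mathbf x-c\rangle\le\sqrt2\,\|\mathbf A^*v\|\,\|(\mathbf A\mathbf x-c)_+\| .
$$

So the Hoffman constant is at most $\sqrt2$.

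**Levels and labels.** Give $u_j$ level $j$ and $u_j'$ level $j+1$. Let $\Pi_\nu$ be the projector in $\mathbb R^{N+|P|}$ onto the coordinates of level at most $\nu$. Each $\hat A_g$ and $\hat A_g^\top$ maps the range of $\Pi_\nu$ into itself, with two exceptions: $g=1$ with $\nu$ odd, and $g=2$ with $\nu$ even. In these cases the image lies in the range of $\Pi_{\nu+1}$.

We attach a label to every multiplied vector and every output. The rule depends on which term attains the minimum in (2).

- If $k=N_A+1$, the vectors multiplied in the $j$-th multiplication step get label $j$. The outputs get label $k$.
- Otherwise, call the time between two communication rounds a period. For agent $i$, let $\nu=1$ in the initial period. In a later period, let $\nu$ be the largest label, in the preceding period, of $i$ and of the neighbors it has just heard from. The agent's label is $\nu+1$ in the two exceptional cases and $\nu$ otherwise. Its vectors and its output inherit this label.

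Under the second rule the largest initial label is $2$. Each further increase of the largest label requires a passage between $V_1$ and $V_2$. So under either rule all labels are at most $k$.

**Choice of the hidden vectors.** We may assume that each agent stops by itself when a budget is exhausted, so that its behavior is defined for arbitrary answers. Consider a *truncated run*, in which a product $A_iz$ with label $\nu$ and $i\in V_g$ is answered by

$$
z+U(\hat A_g-I)\Pi_\nu U^\top z,
$$

and similarly for $A_i^\top z$. The functions $f_i$ do not depend on $U$, and the $b_i$ depend only on $u_1$. By induction on time, every vector with label $\nu$ in the truncated run depends only on the hidden vectors of level at most $\nu$.

We can therefore choose the hidden vectors in order of level, making each one orthogonal to all labeled vectors whose label is below its level. For a vector $(z,-z)$ this imposes at most $Q$ homogeneous equations on $z\in\mathbb R^p$. Take a vertex of the polytope that these equations cut from $[-1,1]^p$. At least $p-Q=p/2$ of its coordinates equal $\pm1$. After normalization, the entries of $(z,-z)$ are thus at most $p^{-1/2}$ in absolute value, as required.

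With this choice every truncated answer is the true answer. So the truncated run is the actual run on the resulting instance, and all outputs are orthogonal to $u_j$ for $j>k$.

For each $j$, the $n/3$ agents holding column $j$ have $\langle x_i^*,u_j\rangle=-\xi_j/2$. By (c),

$$
\|\mathbf x-\mathbf x^*\|\ge\sqrt{\frac k{12}}\,\min_j\xi_j\ge\sqrt{\frac k{12}}\cdot\frac{e^{-80k/K}}{8k}\cdot\frac R{\sqrt{6k}}\ge\frac R{70k}\,e^{-80k/K}.\qquad\blacksquare
$$

### 7.2 Auxiliary lemmas for Theorem 2

For a subspace $\mathcal H\subset\mathbb R^m$ put $\Lambda=\mathcal H\cap\mathbb R_+^m$. Let $y_\Lambda$ minimize $G$ over the relaxed feasible set

$$
Y_\Lambda=\{y:\langle\lambda,\mathbf By-b\rangle\le0\ \text{ for all }\lambda\in\Lambda\}.
$$

The cone $\Lambda$ is polyhedral, so there is a multiplier $\lambda_\Lambda\in\Lambda$ with

$$
\nabla G(y_\Lambda)+\mathbf B^*\lambda_\Lambda=0,\qquad\langle\lambda-\lambda_\Lambda,b-\mathbf By_\Lambda\rangle\ge0\quad(\lambda\in\Lambda).\tag{7}
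$$

Define

$$
D(y)=G(y)-G(y_\Lambda)-\langle\nabla G(y_\Lambda),y-y_\Lambda\rangle,\qquad\mathcal E(y,\lambda)=D(y)+\|\mathbf B^*(\lambda-\lambda_\Lambda)\|^2 .
$$

**Lemma 1.** *Let $G$ be any $1$-smooth, $\kappa^{-1}$-strongly convex function, and suppose that $\mathcal H$ contains no flat vector. If all multipliers of an epoch started at $(y,\lambda)$ lie in $\Lambda$, then $\mathcal E(\bar u,\bar\lambda)\le\frac14\mathcal E(y,\lambda)$.*

*Proof.* A tilde denotes subtraction of $y_\Lambda$ or $\lambda_\Lambda$, and $\tilde g=g-\nabla G(y_\Lambda)$. By (5), the quadratic form

$$
E(y,\lambda)=\|y\|^2-2\alpha\langle\lambda,\mathbf By\rangle+4\alpha^2\|\lambda\|_Z^2
$$

satisfies

$$
\tfrac34\|y\|^2\le E(y,\lambda)\le\tfrac32\|y\|^2+6\alpha^2\|\lambda\|_Z^2 .\tag{8}
$$

Consider one step of line 2. The update of $y$, the optimality of $\lambda^+$ tested at $\lambda_\Lambda$, and (7) give

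$$
\begin{aligned}
\langle y^+-y,\tilde y^+\rangle+\alpha\langle\tilde g+\mathbf B^*\tilde\lambda,\tilde y^+\rangle+\tfrac1J\langle y^+-v,\tilde y^+\rangle&=0,\\
4\alpha^2\langle\lambda^+-\lambda,\tilde\lambda^+\rangle_Z-\alpha\langle\tilde\lambda^+,\mathbf B(2\tilde y^+-\tilde y)\rangle&\le0 .
\end{aligned}
$$

Put $z=(\tilde y,\tilde\lambda)$. In terms of the inner product of $E$, the sum of these relations is

$$
\langle z^+-z,z^+\rangle_E+\alpha\langle\tilde g,\tilde y^+\rangle+\tfrac1J\langle y^+-v,\tilde y^+\rangle\le0 .
$$

Consequently,

$$
E(z^+)-E(z)+2\alpha\langle\tilde g,\tilde y^+\rangle+\tfrac1J\big(\|y^+-v\|^2+\|\tilde y^+\|^2-\|\tilde v\|^2\big)\le0 .
$$

Let the index $j$ count the outer iterations. Summing over the $J$ inner steps and using Jensen's inequality, we get

$$
E(z_{j+1})+\|\tilde v_{j+1}\|^2+2\sqrt\kappa\langle\tilde g_j,\tilde v_{j+1}\rangle+\|v_{j+1}-v_j\|^2\le E(z_j)+\|\tilde v_j\|^2.\tag{9}
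$$

Let $o=(1-\theta)u_j+\theta v_j$, so that $\tilde g_j=\nabla D(o)$. Convexity and smoothness give $D(o)-\langle\tilde g_j,\tilde o\rangle\le-\frac12\|\tilde g_j\|^2$. Since

$$
u_{j+1}-o=\theta(v_{j+1}-v_j)=(1-\theta)(u_j-o)-\theta\tilde o+\theta\tilde v_{j+1},
$$

they also give

$$
D(u_{j+1})\le(1-\theta)D(u_j)-\tfrac\theta2\|\tilde g_j\|^2+\theta\langle\tilde g_j,\tilde v_{j+1}\rangle+\tfrac{\theta^2}2\|v_{j+1}-v_j\|^2 .
$$

Multiply this by $2\kappa$ and add (9). The potential $\Psi_j=2\kappa D(u_j)+\|\tilde v_j\|^2+E(z_j)$ then satisfies

$$
\Psi_{j+1}\le\Psi_j-2\sqrt\kappa\,D(u_j)-\sqrt\kappa\,\|\tilde g_j\|^2.\tag{10}
$$

The initial vector $\tilde\lambda\in\mathcal H$ is not flat, so $\alpha^2\|\tilde\lambda\|_Z^2\le\kappa\|\mathbf B^*\tilde\lambda\|^2$. Together with (8) and $\|\tilde y\|^2\le2\kappa D(y)$, this gives $\Psi_0\le7\kappa\,\mathcal E(y,\lambda)$.

Put $\Delta=\Psi_0/(M\sqrt\kappa)$. By (10), $D(\bar u)\le\Delta/2$, and the mean of the $\tilde g_j$ has norm at most $\sqrt\Delta$. Summing all updates of $y$ yields

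$$
\mathbf B^*(\bar\lambda-\lambda_\Lambda)=\frac{y_0-y_M+v_0-v_M}{M\sqrt\kappa}-\frac1M\sum_{j<M}\tilde g_j .
$$

By (8) and (10), the numerator has norm at most $5\sqrt{\Psi_0}$. As $M\sqrt\kappa\ge25$, the right side has norm at most $2\sqrt\Delta$. Therefore

$$
\mathcal E(\bar u,\bar\lambda)\le\tfrac92\Delta\le\tfrac{31.5}{130}\,\mathcal E(y,\lambda)\le\tfrac14\mathcal E(y,\lambda).\qquad\blacksquare
$$

**Lemma 2.** *Let $\delta(Z)\le\eta$, and let $v$ be flat. With $O(\sigma^{-1}\ln(1/\eta))$ products by $S$, one can compute a subspace $Z'\supset Z$ such that*

$$
\dim Z'=\dim Z+1\le\dim\ker S,\qquad\delta(Z')\le\delta(Z)+12\eta^2 .
$$

*Proof.* Put $v'=(I-\Pi_Z)v$. Flatness gives $25\|\mathbf B^*v\|^2<2\sigma^2\|v'\|^2+3\|\mathbf B^*v\|^2$. Hence $v'\ne0$ and

$$
\|\mathbf A^*v'\|\le\|\mathbf A^*v\|+\eta\|v\|\le\sqrt2\,\|\mathbf B^*v\|\le\tfrac\sigma2\|v'\| .
$$

Normalize so that $\|v'\|=1$, and write $e(z)=\|(I-\Pi_{\ker S})z\|$. Assumption 2 gives $e(v')\le\frac12$.

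Take a scaled Chebyshev polynomial $C$ of degree $O(\sigma^{-1}\ln(1/\eta))$ with $C(0)=1$ and $|C|\le\eta$ on $[\sigma^2,1]$. Put $\mathcal F=(I-\Pi_Z)C(S)$.

For every $z$ we have $\|C(S)z-z\|\le(1+\eta)e(z)$. If $z\perp Z$, both $\|\mathcal Fz-z\|$ and $\|\Pi_ZC(S)z\|$ obey the same bound. For such $z$,

$$
e(\mathcal Fz)\le\eta\,e(z)+\delta(Z)(1+\eta)e(z)\le3\eta\,e(z).
$$

Let $z=\mathcal F^2v'$. Then $z\perp Z$ and $e(z)\le\frac92\eta^2$. Since $\eta\le\frac1{20}$,

$$
\|z\|\ge1-\tfrac12(1+\eta)(1+3\eta)\ge\tfrac38 .
$$

So $Z'=Z+\operatorname{span}\{z\}$ has $\delta(Z')\le\delta(Z)+12\eta^2<1$. The last inequality makes $\Pi_{\ker S}$ injective on $Z'$, which bounds its dimension. $\blacksquare$

From now on $G$ is the function in (4). The point $y^\circ=(\mathbf x^*,0)$ lies in every $Y_\Lambda$, and $\|\nabla G(y^\circ)\|=\|\mathbf A^*\lambda^*\|\le\mu$. Since $G(y_\Lambda)\le G(y^\circ)$, strong convexity gives

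$$
\|y_\Lambda-y^\circ\|\le2,\qquad\|y_\Lambda\|\le3.\tag{11}
$$

Call a pair $(y,\lambda)$ *certified* if $\lambda\ge0$ and $\phi_y(\lambda)\le\min_{\mathbb R^m_+}\phi_y+\zeta^2/2$. This property does not depend on $Z$. Its *residual* is $\varrho=\|\nabla G(y)+\mathbf B^*\lambda\|$.

**Lemma 3.** *If $(y,\lambda)$ is certified and $\lambda\in\Lambda$, then*

$$
\|y-y_\Lambda\|\le\kappa(\varrho+\zeta),\qquad\varrho\le2\|y-y_\Lambda\|+\zeta,\qquad\mathcal E(y,\lambda)\le\tfrac92\kappa^2(\varrho+\zeta)^2 .
$$

*Proof.* Let $\hat\lambda$ minimize $\phi_y$ on $\Lambda$. Then $\hat y=a_y-\mathbf B^*\hat\lambda$ is the projection of $a_y$ onto $Y_\Lambda$. The map $y\mapsto\hat y$ is a projected gradient step. It is a $(1-1/\kappa)$-contraction with fixed point $y_\Lambda$, so

$$
\tfrac12\|y-\hat y\|\le\|y-y_\Lambda\|\le\kappa\|y-\hat y\| .
$$

Next, $\frac12\|\mathbf B^*(\lambda-\hat\lambda)\|^2\le\phi_y(\lambda)-\phi_y(\hat\lambda)\le\zeta^2/2$. Since $y-\hat y=\nabla G(y)+\mathbf B^*\hat\lambda$, the numbers $\varrho$ and $\|y-\hat y\|$ differ by at most $\zeta$. This proves the first two claims.

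The third follows from $D(y)\le\frac12\|y-y_\Lambda\|^2$ and $\|\mathbf B^*(\lambda-\lambda_\Lambda)\|\le\varrho+\|y-y_\Lambda\|$. $\blacksquare$

**Lemma 4.** *Suppose that $\mathcal H$ contains all multipliers of Check$(y)$ and no flat vector, and that $\|y-y_\Lambda\|\le3$. Then $(y,\mathrm{Check}(y))$ is certified.*

*Proof.* Keep $\hat y$ and $\hat\lambda$ from the previous proof. By (11),

$$
\|a_y-\hat y\|\le\|a_y-y^\circ\|\le\|y-y^\circ\|+1\le6 .
$$

For the function $\frac12\|\cdot-a_y\|^2$, the initial error in Lemma 1 is therefore $\frac32\|a_y-\hat y\|^2\le64$. After $t$ epochs, $\|\mathbf B^*(\lambda-\hat\lambda)\|\le8\cdot2^{-t}$. Since $\lambda-\hat\lambda$ is not flat, $\|\lambda-\hat\lambda\|_Z\le40\cdot2^{-t}/\sigma$.

The result $\lambda^+$ of (6) lies in $\Lambda$, so it is also the projected gradient step over $\Lambda$. By (5), that step is nonexpansive in $\|\cdot\|_Z$, and it fixes $\hat\lambda$. Thus

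$$
\|\lambda^+-\lambda\|_Z\le80\cdot2^{-t}/\sigma\le\eta\zeta/2 .
$$

Now take any $\lambda'\ge0$ and put $d=\lambda'-\lambda^+$. Optimality in (6) over the whole orthant gives

$$
\langle\nabla\phi_y(\lambda^+),d\rangle\ge\langle\mathbf B^*(\lambda^+-\lambda),\mathbf B^*d\rangle-\langle\lambda^+-\lambda,d\rangle_Z .
$$

By (5), the right side is at least $-\|\lambda^+-\lambda\|_Z\|d\|_Z\ge-\zeta\|\mathbf B^*d\|$. Therefore

$$
\phi_y(\lambda')-\phi_y(\lambda^+)\ge-\zeta\|\mathbf B^*d\|+\tfrac12\|\mathbf B^*d\|^2\ge-\zeta^2/2 .\qquad\blacksquare
$$

### 7.3 Proof of Theorem 2

**Regularization.** Let $y^\star=(\mathbf x_\eta,w_\eta)$ solve (4). Feasibility of $y^\circ$ gives $F(\mathbf x_\eta)+\frac12\|w_\eta\|^2\le F(\mathbf x^*)$. The optimality conditions of (1) and the inequality $\mathbf A\mathbf x_\eta-b\le-\eta w_\eta$ give

$$
F(\mathbf x_\eta)\ge F(\mathbf x^*)+\eta\langle\lambda^*,w_\eta\rangle+\tfrac\mu2\|\mathbf x_\eta-\mathbf x^*\|^2 .
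$$

Together these imply $\mu\|\mathbf x_\eta-\mathbf x^*\|^2\le\eta^2\|\lambda^*\|^2$. So $\|\mathbf x_\eta-\mathbf x^*\|\le\eta\le\varepsilon/2$.

**Discarded attempts.** We have $12(r+1)\eta^2\le\eta$. By Lemma 2, the condition $\delta(Z)\le\eta$ is maintained and at most $r$ attempts are discarded.

**Accepted attempts.** In an accepted attempt, $\mathcal H$ contains all multipliers of the attempt and no flat vector. The lemmas therefore apply with $\Lambda=\mathcal H\cap\mathbb R^m_+$.

The first accepted pair is certified by (11) and Lemma 4. Its residual is at most $6+\zeta\le7$ by Lemma 3.

Suppose that a later accepted attempt starts from a certified pair with residual $\varrho\le7$. Lemmas 1 and 3 give

$$
\|y'-y_\Lambda\|^2\le2\kappa\cdot4^{-s}\cdot\tfrac92\kappa^2(\varrho+\zeta)^2 .
$$

Thus $\|y'-y_\Lambda\|\le\frac\vartheta2(\varrho+\zeta)\le3$. By Lemmas 4 and 3, the new pair is certified and has residual

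$$
\varrho'\le\vartheta(\varrho+\zeta)+\zeta\le\vartheta\varrho+\tfrac32\zeta\le7 .
$$

After $r+1$ such attempts the residual is at most $7\vartheta^{r+1}+3\zeta\le4\zeta$. Lemma 3 with $\mathcal H=\mathbb R^m$ now gives $\|y-y^\star\|\le5\kappa\zeta=\varepsilon/2$. The output is therefore an $\varepsilon$-solution.

**Implementation.** All agents keep identical copies of the multipliers, of $w$ and of $Z$. A product by $\mathbf B^*$ takes one multiplication step. A product by $\mathbf B$ takes one multiplication step and one exact average. The vector $b$ is averaged once.

To search $\mathcal H$ for a flat vector, the agents average the Gram matrices of their vectors $A_i^\top\lambda$, where $\lambda$ ranges over the multipliers of the attempt. Each agent then solves the same generalized eigenvalue problem. This at most doubles the number of products.

**Counting.** There are at most $2r+2$ attempts. We have $s=O\big(\ln2\kappa+\mathcal L/(r+1)\big)$ and $t=O(\mathcal L)$. One attempt, including a possible enlargement of $Z$, costs $O(s\sqrt\kappa)$ gradients and $O\big(\sqrt{\chi_A}(s\sqrt\kappa+\mathcal L)\big)$ products and averages. This gives the stated $N_f$ and $N_A$.

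For an exact average, each agent repeatedly forwards all contributions it has seen. Since every graph is connected, $n-1$ rounds suffice.

So do $\lceil\tau_W\ln2n\rceil$ rounds. To see this, scale the nonzero spectra into $[1/\chi_W,1]$. In the time-varying case, take the product of that many consecutive matrices $I-W(t)$. In the static case, take the scaled Chebyshev polynomial of that degree in $W$. In either case the resulting matrix differs from $\frac1n\mathbf 1\mathbf 1^\top$ by less than $1/n$ in operator norm. All its entries are therefore nonzero, so a message can travel from any agent to any other in these rounds. This gives $N_W$. $\blacksquare$

### 7.4 Proof of Theorem 3

One agent draws a standard Gaussian matrix $X\in\mathbb R^{m\times r}$ and sends it to the others. In an orthonormal basis of $\ker S$, the matrix $\Pi_{\ker S}X$ is an $r\times r$ standard Gaussian matrix.

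The distance from each of its columns to the span of the others is distributed as $|N(0,1)|$. With probability at least $0.95$, all these distances exceed $1/(20r)$, and then its least singular value is at least $r^{-3/2}/20$. By Markov's inequality, $\|X\|^2\le20mr$ with probability at least $0.95$. When both events occur,

$$
\|Xz\|\le90m^{5/2}\|\Pi_{\ker S}Xz\|\qquad\text{for all }z\in\mathbb R^r .
$$

Take a scaled Chebyshev polynomial $C$ with $C(0)=1$ and $|C|\le\eta/(90m^{5/2})$ on $[\sigma^2,1]$. Let $Z$ be the range of $C(S)X$. Computing it takes $O(\sqrt{\chi_A}\ln(2m/\varepsilon))$ multiplication steps of width $r$. Since $\Pi_{\ker S}C(S)=\Pi_{\ker S}$, we have $\dim Z=r$ and $\delta(Z)\le\eta$.

By Lemma 2 there is no flat vector, because $Z$ cannot be enlarged. Lemma 1 therefore applies with $\mathcal H=\mathbb R^m$. By (11), $\mathcal E(0,0)\le14$. So $O(\ln(2\kappa/\varepsilon))$ epochs from $(0,0)$ give $\|y-y^\star\|\le\varepsilon/2$. The regularization error and the communications are bounded as in Section 7.3. $\blacksquare$
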